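# An Oblivious Primal Network Simplex Algorithm with Õ(n^{3/2} m^{1/2}) Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic primal simplex pivot rule for the minimum cost flow problem. The network has n nodes, m arcs and no parallel arcs. The data are integral, with capacities at most U and costs at most C in absolute value. From any strongly feasible basis, the rule reaches an optimum basis in

$$O\big((n^{3/2}m^{1/2}\log^{3/2}n+n^2\log^3 n)\,\log(nC)\,\log(nCU)\big)$$

pivots, degenerate ones included. Every entering arc violates its optimality condition. The scaling rule of Ahuja and Orlin has the bound O(nmU log C), and the later rule of Orlin has the bound O(nm log(nC)). Up to logarithmic factors, we improve the latter by a factor of $\sqrt{m/n}$. Like those two rules, ours is *oblivious*: it chooses the entering arc without reading any capacity, supply or flow value. A simplified version solves uncapacitated problems with a finite optimum in $O(n^2\log^3 n\log(nC))$ pivots, however large the supplies.

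**Keywords:** Minimum cost flow problem, Transportation problem, Network simplex algorithm, Pivot rules, Scaling.

---

This paper shows that, on dense networks, the primal network simplex algorithm can use far fewer than nm pivots while selecting its entering arcs by pricing alone.

Throughout, G = (N, A) is a connected directed network with n ≥ 2 nodes and m arcs. It has no loops or parallel arcs, though opposite arcs are allowed. Supplies are integers, capacities are integers between 1 and U, and costs are integers of absolute value at most C, where C ≥ 1. Logarithms have base 2, and Õ hides factors polynomial in log(nCU).

We call a pivot rule *oblivious* if its choice of entering arc depends only on the graph, the costs and the basis structures visited so far. Capacities and supplies affect such a rule only through the outcomes of ratio tests. Dantzig's rule, Bland's rule and the steepest edge rule are all oblivious. The distinction matters because a rule with access to all the data could first solve the problem by another method, such as that of Chen et al. [2022], and then steer toward a known answer. Short paths to a known vertex are the subject of diameter bounds such as that of Borgwardt, De Loera and Finhold [2018]. An oblivious rule has to discover the optimum by pivoting.

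Ahuja and Orlin [1988] introduced the scaling pivot rule, which admits any arc whose violation is at least half of a scaling parameter. Their main theorem gives O(nmU log C) pivots and O(m²U log C) time. Tarjan [1991] and Goldfarb and Hao [1992] obtained polynomial bounds by permitting pivots that increase the cost. Orlin [1997] removed the need for such pivots with his premultiplier algorithm, which is oblivious and performs O(min{nm log(nC), nm² log n}) pivots. Tarjan [1997] implemented it to run in Õ(nm) time. We know of no published primal rule with a better pivot bound for the general problem.

We propose the *charging pivot rule* and prove the following bounds, in each case from a given strongly feasible basis.

| Instances | Ahuja and Orlin [1988] | Orlin [1997] | This paper |
|---|---|---|---|
| General (Theorem 1) | O(nmU log C) | O(nm log(nC)) | Õ(n^{3/2}m^{1/2}) |
| Small capacities (Theorem 2) | O(nmU log C) | O(nm log(nC)) | O((mU + n² log³ n) log(nC)) |
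| Uncapacitated, finite optimum (Theorem 3) | depends on the supplies | O(nm log(nC)) | O(n² log³ n log(nC)) |

The general bound improves on Orlin's once m/n exceeds a fixed power of log(nCU). For dense networks with polynomially bounded data, the exponent of n falls from 3 to 5/2, and to 2 in the uncapacitated case. The general algorithm runs in Õ(n^{1/2}m^{3/2}) time. Apart from logarithms this improves the time bound of Ahuja and Orlin, but it does not improve Tarjan's.

The idea of the rule is as follows. An arc that repeatedly moves from one bound to the other lowers the cost each time, by an amount proportional to its capacity. Counting these moves certifies that the capacity is small relative to the progress made, although the capacity is never read. We first make such an arc harder to enter, and later freeze it temporarily. It may be frozen at the wrong bound, but the total loss is at most a constant times the progress. The remaining pivots are controlled by a load balancing choice among the eligible arcs.

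Several ingredients come from earlier work.

- Premultipliers, the stopping test for a phase and the argument behind Lemma 4 are adapted from Orlin [1997], who builds on the cost scaling of Goldberg and Tarjan [1990].
- The expirations counted in Lemma 6 correspond to the premature target relabelings of Cheriyan and Hagerup [1995]. Alon [1990] and King, Rao and Tarjan [1994] gave deterministic strategies for limiting those events.
- Cheriyan, Hagerup and Mehlhorn [1996] obtained Õ(n^{3/2}m^{1/2}) flow operations for the maximum flow problem, with non-simplex algorithms that read the capacities.
- Arc-dependent thresholds appear in the weighted push-relabel algorithms of Bernstein, Blikstad, Saranurak and Tu [2024] and Haeupler, Jiang and Saranurak [2026].
- Arc fixing goes back to Tardos [1985], where an arc is fixed only once its optimum value is known.

## 1. The Minimum Cost Flow Problem

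### 1.1 Background

The problem is to minimize $cx=\sum_{e\in A}c_ex_e$ subject to $0\le x_e\le u_e$ for each arc e, with net outflow b(i) at each node i. A *basis structure* consists of a spanning tree of basic arcs and an assignment of each other arc to one of its bounds. A feasible basis structure is *strongly feasible* if every node can send a positive amount of flow to node 1 along the tree. Leaving arcs are chosen so as to preserve strong feasibility.

We use the following standard fact (Cunningham [1976], Orlin [1985]; see Section 1.3 of Ahuja and Orlin [1988]). Add 1/n to b(i) for each i ≠ 1, and subtract (n−1)/n from b(1). The feasible basis structures of this perturbed problem are exactly the strongly feasible ones of the original problem, and the same entering arcs produce the same pivots in both.

All flows and objective values below refer to the perturbed problem. There, each basic arc carries a non-integral multiple of 1/n and so lies strictly between its bounds. Consequently each pivot sends a positive amount of flow and has a unique blocking arc, which may be the entering arc itself.

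An arc e = (i, j) has two *darts*: (i, j) with cost $c_e$, and (j, i) with cost $-c_e$. We write c(a) for the cost of a dart a and $\bar a$ for its reverse. A dart is *open* if more flow can be sent along it. Both darts of a basic arc are open, and exactly one dart of a nonbasic arc is open. Other attributes of an arc, such as its capacity, apply to both of its darts.

For node potentials π, the *gain* of a dart a = (i, j) is the negative of its reduced cost:

$$g_\pi(a)=\pi(i)-\pi(j)-c(a).$$

Thus $g_\pi(\bar a)=-g_\pi(a)$, and the gains on a directed cycle Z of darts add up to −c(Z).

Following Orlin [1997], we call π a *premultiplier* with *root* r if every tree dart pointing toward r has nonnegative gain. The *root set* R consists of the nodes joined to r by a tree path on which all gains are zero.

**Lemma 1** (Orlin [1997]). *Let π be a premultiplier.*

*(a) Every node of R can serve as the root. In particular, a tree dart whose tail is in R has gain at most zero.*

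*(b) The premultiplier property is preserved if π is increased on R by any δ ≥ 0 that does not exceed the gain of any tree dart entering R.*

*(c) Let a = (i, j) be an open nonbasic dart with i ∈ R and $g_\pi(a)>0$. Then every dart on its pivot cycle has nonnegative gain, so its arc violates the optimality condition by at least $g_\pi(a)$. After the pivot, π is a premultiplier whose root is the tail of the saturated dart.*

**Proof.** Moving the root within R reverses only darts of gain zero, which proves (a). In (b), the only darts pointing toward the root whose gains change are those entering R.

For (c), take i as the root. The pivot cycle is a followed by the tree path from j to i, so all its gains are nonnegative. If a itself is saturated, the tree does not change. Otherwise let (k, l) be the saturated dart. The darts pointing toward k in the new tree are those that pointed toward i, with (k, l) removed and a added. ■

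### 1.2 Charging Pivot Rule

The rule has an integer parameter ρ with 1 ≤ ρ ≤ n, to be fixed in Section 1.4. Put

$$H=12\rho n^2,\qquad \lambda=\lceil\log(2nH)\rceil=O(\log n).$$

The algorithm makes a number of *passes*. A pass is a sequence of *phases*, in which a parameter ε is successively halved. We write Δ = ρε. An arc may be *frozen* during a phase, and it then cannot enter the basis until the next pass. Each phase maintains the following information.

**Labels.** Each node has a label p(i) ≥ π(i). Node i is *due* if i ∈ R and π(i) = p(i). To *relabel* i is to add ε to p(i).

**Charges.** Each arc has a *charge* $s_e$, initially zero, and a *threshold*

$$t_e=\min\{\varepsilon+s_e,\ \Delta\}.$$

A dart a is *eligible* if it is open, nonbasic and unfrozen, and $g_p(a)\ge t_a$.

When a dart a is selected for a pivot, it becomes *fresh*. It stays fresh until one of two things happens. If its arc blocks a pivot, possibly its own, the arc *flips*. If $g_p(a)$ first drops below $t_a$, the dart *expires*. No dart is fresh at the start of a phase.

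**Loads.** Suppose that a = (i, j) is eligible and that j has been relabeled $k_0$ times in the phase. The *deadline* of a is the pair (j, k), where

$$k=k_0+\lfloor (g_p(a)-t_a)/\varepsilon\rfloor+1.$$

If p(i) and $t_a$ stay fixed, the k-th relabeling of j is the one that takes $g_p(a)$ below $t_a$. The *load* of a deadline is the number of selections made with that deadline so far in the phase.

Define $\beta_0=0$ and $\beta_{q+1}=\beta_q+1+\lfloor\beta_q/(2\lambda)\rfloor$. An eligible dart has *class* q if the load of its deadline lies in $[\beta_q,\beta_{q+1})$.

```
algorithm CHARGING NETWORK SIMPLEX;
begin
    while the basis structure is not optimum do
    begin  {one pass}
        unfreeze all arcs;
        let π give gain zero to all tree darts, with root 1;
        for ε := 2^⌈log nC⌉ down to 2^(−⌈log 6n⌉), halving each time, do
            PHASE(ε);
    end;
end;

procedure PHASE(ε);
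begin
    p := π;  set all charges and loads to zero;
    while some node has not been relabeled in this phase do
        if no node is due then
            raise π on R by the largest amount allowed by
                π ≤ p and by Lemma 1(b)
        else begin
            take any due node i;
            if no eligible dart leaves i then relabel i
            else begin
                select an eligible dart of lowest class leaving i;
                add 1 to the load of its deadline;
                pivot on it, and move the root as in Lemma 1(c);
                let f be the blocking arc;
                if f has just flipped then s_f := s_f + t_f;
                if s_f ≥ nε and f began the phase nonbasic at
                    the bound where it now lies then freeze f;
            end;
        end;
end;
```

The blocking arc and its saturated dart can be read off from two consecutive basis structures, so the rule is oblivious. We record three properties.

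**Observation 1.** At all times p − ε ≤ π ≤ p. If π(i) = p(i), then $g_p(a)\le g_\pi(a)$ for every dart a leaving i. Hence Lemma 1(c) applies to each selected dart, and every entering arc has violation at least ε.

**Observation 2.** A frozen arc is nonbasic and carries the same flow as at the start of the current phase.

A *period* of node i begins when i is first taken as a due node with its current label. It ends when i is relabeled or the phase ends. Since π never decreases, π(i) = p(i) throughout the period.

**Observation 3.** During a period of i, no dart leaving i becomes eligible, and a dart that stays eligible keeps its deadline. In particular, each dart is selected at most once per period of its tail.

To see this, let a leave i. During the period $g_p(a)$ does not increase and $t_a$ does not decrease. So a could become eligible only by becoming an open nonbasic dart, which happens when a pivot saturates $\bar a$. At that moment $g_\pi(\bar a)\ge0$ by Lemma 1(c), and therefore $g_p(a)\le g_\pi(a)\le 0<t_a$. While a stays eligible, neither p(i) nor $t_a$ changes, so its deadline is fixed.

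### 1.3 Analysis of a Phase

We first show that charges are backed by actual decreases in cost.

**Lemma 2.** *While a dart is fresh and basic, its tail is outside R. If a phase decreases the cost by P, then its final charges satisfy $\sum_e s_eu_e\le P$.*

**Proof.** Let a = (i, j) be selected, so that π(i) = p(i). As long as a is fresh and these two values are unchanged,

$$g_\pi(a)\ge g_p(a)\ge t_a>0. \tag{1}$$

If a is basic, Lemma 1(a) then gives i ∉ R. The values π(i) and p(i) change only when i ∈ R. By induction on the steps of the algorithm, (1) holds for as long as a is fresh. Note that $t_a$ is constant during this time.

By (1) and Lemma 1(c), no pivot cycle contains $\bar a$ while a is fresh. So if the arc flips, it has moved from one bound to the other, and $u_a$ units have been sent along a while (1) held.

A pivot that sends θ units around Z decreases the cost by $\theta\sum_{a\in Z}g_\pi(a)$, and all terms of this sum are nonnegative. Each flip of an arc e therefore accounts for at least $t_eu_e$ of the decrease, and different flips use different terms. Since $s_e$ is the sum of the thresholds at the flips of e, the lemma follows. ■

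**Lemma 3.** *Throughout a phase, every open unfrozen dart satisfies $g_p(a)\le6\Delta$. At the end of the phase, every such dart satisfies*

$$g_\pi(a)\le t_a+2\varepsilon\le\min\{3\Delta,\ 3\varepsilon+s_a\}. \tag{2}$$

**Proof.** At the start of a pass, the gain of a nonbasic dart is minus the cost of its pivot cycle, and so is at most nC ≤ ε. At the start of any later phase, the bound 6Δ follows inductively from (2) for the preceding phase, since Δ has been halved.

A pivot opens only the reverse of the selected dart, and that reverse has negative gain with respect to p. The value $g_p(a)$ increases only when the tail i of a is relabeled. Just before this happens, the open unfrozen nonbasic darts leaving i have $g_p(a)<t_a$. The tree darts leaving i have $g_p(a)\le g_\pi(a)\le0$.

Thresholds do not decrease within a phase. Hence, from the first relabeling of i onward, every open unfrozen dart leaving i has $g_p(a)\le t_a+\varepsilon\le2\Delta$. This proves the first claim. When the phase ends, every node has been relabeled, and $g_\pi(a)\le g_p(a)+\varepsilon$ by Observation 1. This proves (2). ■

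The next lemma is the reason for freezing an arc only at its starting bound.

**Lemma 4.** *Each node is relabeled at most 12ρ(n−1) times in a phase.*

**Proof.** Let x° and π° be the flow and the premultiplier at the start of the phase. Let x be the current flow, and put d(i) = p(i) − π°(i). If an unfrozen dart a = (i, j) is open at x and $\bar a$ is open at x°, then Lemma 3 gives

$$d(i)-d(j)=g_p(a)+g_{\pi^\circ}(\bar a)\le12\Delta. \tag{3}$$

Suppose that the sorted values of d have a gap larger than 12Δ, and let S be the set of nodes above the gap. No dart leaving S satisfies (3).

If the circulation x − x° sent flow along a dart entering S, that dart would be open at x° and its reverse would be open at x. Its arc would be unfrozen by Observation 2, contradicting (3). Thus x − x° sends no flow into S. By conservation it sends none out, so x = x° on every arc across the cut.

Some arc of the current tree crosses the cut. It is unfrozen, and it lies strictly between its bounds at x and hence at x°. Its dart leaving S again contradicts (3).

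There is therefore no such gap. Until the last step of the phase some node has d = 0, so every node has d ≤ 12Δ(n−1) = 12ρ(n−1)ε. The last step is the first relabeling of the one remaining node. ■

It follows that each node has at most 12ρn periods, and that a phase has at most H periods and H relabelings. By Lemmas 3 and 4, every deadline (j, k) has k ≤ 12ρ(n−1) + 6ρ, so there are at most H deadlines.

Let K be the number of pivots in the phase, and let M be the number of pivots and relabelings together. At most 2(n−1) darts leave a node, so Observation 3 gives

$$M<2nH\le2^\lambda. \tag{4}$$

Each raise of π either makes a node due or reduces the gain of a tree arc to zero. Only a pivot creates a tree arc of nonzero gain, and it creates at most one. There are thus at most M + K + n raises, and the phase terminates.

We now sharpen the bound on K. Let F be the number of flips in the phase.

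**Lemma 5.** $F\le m(\lceil\log\rho\rceil+\lceil n/\rho\rceil+1)+2H.$

**Proof.** Each dart is selected at most 12ρn times. Hence the n−1 arcs that are basic at the start of the phase flip at most 2H times in all.

Consider any other arc e. While $t_e<\Delta$, each flip doubles $\varepsilon+s_e$. So $t_e=\Delta$ after ⌈log ρ⌉ flips, and $s_e\ge n\varepsilon$ after at most ⌈n/ρ⌉ further flips. From then on, e is frozen as soon as it is nonbasic at its starting bound. A later flip must therefore begin at the other bound and end at the starting bound, and there is at most one such flip. ■

**Lemma 6.** $K\le 2F+O(\rho n^2\log^3 n).$

**Proof.** Number the pivots and relabelings 1, …, M, and call these numbers *times*. For a deadline v = (j, k), let D(v) be the time of the k-th relabeling of j, or M + 1 if there is none. A selection made at time τ with deadline v has *life* ℓ = D(v) − τ, where 1 ≤ ℓ ≤ M. By Lemma 2, if the selected dart expires, it does so at time D(v), and its tail makes no other selection before then.

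We have $\beta_1=1$ and $\beta_{q+1}\ge(1+1/(2\lambda))\beta_q$, so $\beta_q$ at least doubles in every 2λ steps. By (4), only the classes 0, …, 2λ² occur.

The class of a selection is the class of its dart when selected. A *run* is the set of selections of one class in one period, so there are at most H(2λ² + 1) runs. Consider a selection at time τ, with life ℓ, in a run whose first selection is at time τ₀. Call it *long* if ℓ > τ − τ₀, and *short* otherwise.

*Long selections.* If a long selection expires, every later selection of its run occurs at a time τ′ > τ + ℓ. Then τ′ − τ₀ > 2(τ − τ₀). By (4), a run contains at most λ + 1 long selections that expire. A selection that does not expire either ends in a flip or is still fresh when the phase ends. By Lemma 2, there is at most one of the latter kind per node. The number of long selections is therefore at most

$$F+n+H(2\lambda^2+1)(\lambda+1).$$

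*Short selections.* Fix a deadline v. Suppose that it is used by $K_v$ selections, with lives $\ell_1>\ell_2>\cdots$ in order of time. Suppose that the h-th of them is short and has class q ≥ 1, so that $\beta_q<h\le\beta_{q+1}$. Let τ be its time and let τ₀ be the start of its run.

By Observation 3, its dart was already eligible at time τ₀, with the same deadline. The lowest available class at that time was q, so v already had load at least $\beta_q$. The $\beta_q$-th selection with deadline v thus preceded τ₀, which gives

$$\ell_{\beta_q}>\ell_h+(\tau-\tau_0)\ge2\ell_h .$$

If a higher class q′ also contains a short selection with deadline v, then $\beta_{q'}\ge h$, and so $\ell_{\beta_{q'}}\le\ell_h<\ell_{\beta_q}/2$. Lives lie between 1 and M. By (4), fewer than λ classes q ≥ 1 contain a short selection with deadline v. With class 0 included, there are at most λ such classes.

Each of these classes has $\beta_q\le K_v$, and hence contains at most $1+K_v/(2\lambda)$ selections with deadline v. So v has at most $\lambda+K_v/2$ short selections. Summing over the deadlines gives at most λH + K/2 short selections.

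Adding the two bounds yields K ≤ F + K/2 + O(Hλ³), which proves the lemma. ■

### 1.4 Complexity Analysis

Freezing may exclude every optimum flow from the rest of a pass. We show that the pass still removes a fixed fraction of the optimality gap. Let z* denote the optimum cost.

**Lemma 7.** *If a pass begins with flow x and ends with flow x′, then $cx'-z^*\le\frac89(cx-z^*)$.*

**Proof.** Number the phases 1, …, w. Let phase h have parameter $\varepsilon_h$, final flow $x^h$, final charges $s^h$ and cost decrease $P_h$. Put $x^0=x$, $s^0=0$, $P_0=0$ and $\varepsilon_0=2\varepsilon_1$.

Let $z_h$ be the least cost of a feasible flow that agrees with $x^h$ on all arcs frozen in phases 1, …, h. Let $y^h$ attain this cost. Thus $z_0=z^*$.

Decompose $y^h-x^h$ conformally into simple cycles Z of darts, with amounts $\mu_Z>0$. These cycles use only darts that are open at $x^h$ and were not frozen in the first h phases. The amounts through any arc e add up to at most $u_e$. By (2), or by the initial bound on gains when h = 0, each cycle satisfies

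$$-c(Z)\le3n\varepsilon_h+\sum_{a\in Z}s^h_a. \tag{5}$$

We first bound the loss caused by phase h ≥ 1. Let Φ be the set of arcs frozen in that phase. They have $s^h_e\ge n\varepsilon_h$, so Lemma 2 gives

$$n\varepsilon_h\sum_{e\in\Phi}u_e\le P_h. \tag{6}$$

From the decomposition of $y^{h-1}-x^{h-1}$, delete every cycle that meets Φ, and add the remaining cycles to $x^{h-1}$. The result is feasible because the decomposition is conformal. On all arcs frozen so far it agrees with $x^{h-1}$, and hence with $x^h$ by Observation 2. Its cost is therefore at least $z_h$. Using (5), (6) and Lemma 2, we obtain

$$z_h-z_{h-1}\le\sum_{Z\text{ deleted}}\mu_Z\,(-c(Z))\le6n\varepsilon_h\sum_{e\in\Phi}u_e+\sum_e s_e^{h-1}u_e\le6P_h+P_{h-1}. \tag{7}$$

Now take h = w in (5). We have $3n\varepsilon_w\le1/2$, and c(Z) is an integer. It follows that $-c(Z)\le2\sum_{a\in Z}s^w_a$ for every cycle of the decomposition. Hence

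$$cx'-z_w\le2\sum_e s^w_eu_e\le2P_w. \tag{8}$$

Adding (8) to the inequalities (7) gives

$$cx'-z^*\le8\sum_hP_h=8(cx-cx'),$$

which is the assertion. ■

The initial gap is at most mUC, and the cost of every basic solution is a multiple of 1/n. By Lemma 7, the flow is optimum after O(log(nCU)) passes. The basis structure is then optimum too, since a violating arc would give a strictly cheaper flow. Each pass has O(log(nC)) phases.

By Lemmas 5 and 6, a phase performs $O(mn/\rho+m\log\rho+\rho n^2\log^3n)$ pivots. We choose

$$\rho=\Big\lceil\sqrt{m/(n\log^3n)}\,\Big\rceil. \tag{9}$$

Since m < n², we have $\rho\le\lceil\sqrt n\,\rceil$, and so m log ρ = O(mn/ρ). The number of pivots per phase is then $O(n^{3/2}m^{1/2}\log^{3/2}n+n^2\log^3n)$.

It remains to bound the running time.

*Selecting darts.* In each period, node i sweeps its list of darts once for each class q = 0, …, 2λ², resuming where it stopped whenever it is taken again. In sweep q it selects each eligible dart of class q that it meets. Loads only grow, so Observation 3 implies that no eligible dart has a lower class during this sweep, and that none is eligible after the last sweep. Scanning thus takes O(ρnm log² n) time per phase. Whether a blocking arc is still fresh is decided in constant time from its stored deadline.

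*Ratio tests.* Dynamic trees (Sleator and Tarjan [1983]), as used by Goldberg, Grigoriadis and Tarjan [1991], perform the ratio test, flow update and tree update of a pivot in O(log n) amortized time.

*Premultipliers.* The structure of Tarjan [1997] maintains a forest with node values in O(log n) time per operation. Its operations are linking, cutting, reading or changing a value, adding a constant to all values in a tree, and finding the least value in a tree.

We use it to keep two copies of the forest of tree arcs of gain zero, in which R is the component of the root. In the first copy, node i has value p(i) − π(i). In the second, the nodes have infinite values, and each tree dart of positive gain is attached to its head as an extra leaf whose value is that gain. A pivot, a relabeling or a search for a due node takes O(1) operations. So does a raise, apart from O(1) operations for each leaf whose value reaches zero, and a phase has at most K + n leaves.

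A phase therefore takes O(ρnm log² n + (K + H) log n) time. This completes the proof of our main result.

**Theorem 1.** *Consider a minimum cost flow problem with integral data and no parallel arcs. With ρ given by (9), the charging pivot rule is deterministic and oblivious, and it enters only arcs that violate their optimality conditions. From any strongly feasible basis it reaches an optimum basis in*

$$O\big((n^{3/2}m^{1/2}\log^{3/2}n+n^2\log^3 n)\,\log(nC)\,\log(nCU)\big)$$

*pivots, and it can be implemented to run in Õ(n^{1/2}m^{3/2}) time.* ■

## 2. Networks with Comparable Capacities

When the capacities are of similar size, there are few flips even without freezing. The *basic rule* is the charging rule with ρ = 1 and with the freezing step removed. All its thresholds equal ε. Lemmas 2, 3, 4 and 6 hold for it with the same proofs.

One pass now suffices. After its last phase, (2) shows that every open dart has gain at most 3ε ≤ 1/(2n). Every pivot cycle then has cost at least −1/2, and hence nonnegative cost by integrality.

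To count flips, let $u_{\min}$ be the least capacity. At the start of a phase every open dart has gain at most 6ε, so the phase decreases the cost by at most 6εmU. By Lemma 2, each flip accounts for at least $\varepsilon u_{\min}$ of this decrease. Thus $F\le6mU/u_{\min}$, and Lemma 6 bounds the number of pivots. Also, each dart is selected at most 12n times, so K ≤ 24nm. We obtain the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the basic rule reaches an optimum basis from any strongly feasible basis in*

$$O\big(\min\{nm,\ mU/u_{\min}+n^2\log^3n\}\,\log(nC)\big)$$

*pivots and Õ(nm) time.* ■

## 3. The Transportation and Transshipment Problems

We now allow infinite capacities and assume that the optimum is finite, so that every pivot has a blocking arc. Let m′ be the number of arcs of finite capacity.

The proof of Lemma 2 shows that a flip takes an arc from one bound to the other. Only these m′ arcs can therefore flip, and the sum in that lemma is restricted to them. Lemmas 3, 4 and 6, and the optimality argument of Section 2, do not use finiteness of the capacities. Under the basic rule each dart is selected at most 12n times per phase, so F ≤ 24nm′. Lemma 6 gives the next result.

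**Theorem 3.** *Consider a problem with integral data, no parallel arcs, a finite optimum and m′ arcs of finite capacity. From any strongly feasible basis, the basic rule reaches an optimum basis in $O((nm'+n^2\log^3n)\log(nC))$ pivots. For uncapacitated transportation and transshipment problems, the bound is $O(n^2\log^3n\log(nC))$.* ■

Ahuja and Orlin [1988] proved a bound of O(n² log C) pivots for the assignment and shortest path problems, using the special supplies of those problems. Theorem 3 does not improve these two cases. It extends a nearly quadratic bound to arbitrary integral supplies.

## 4. Conclusions

An oblivious primal simplex rule can solve the minimum cost flow problem with integral data and no parallel arcs in Õ(n^{3/2}m^{1/2}) pivots. The exponent comes from a tradeoff. Large thresholds certify small capacities in about mn/ρ flips per phase, but they allow about ρn² relabelings.

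Three questions remain open. Can an oblivious rule attain Õ(n²) pivots for arbitrary capacities, as ours does without capacities? Can it beat nm by a polynomial factor on sparse networks, where our bounds give no gain? Can the dependence on log C and log U be removed from Theorem 1?
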